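\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\nm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title{A Convergence Theory from Every Initialization\\
for Deep Gated Networks of Nearly Minimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Convergence guarantees for deep networks rely on a favorable initialization, and most also need far more parameters than training examples. We remove both requirements for gated ReLU (GReLU) networks, whose activation patterns are set by a frozen random network. On $n$ smoothed inputs of dimension $\tilde\Omega(\sqrt n)$, noisy gradient descent trains a GReLU network of any fixed depth and width $\tilde O(\sqrt n)$, with a bias in its last hidden layer, to any accuracy in polynomial time. This holds for all labels and from \emph{every} initial point. The width is optimal up to logarithmic factors, and the noise can be made arbitrarily small at polynomial cost. The main step shows that an adversary who chooses the mean of each layer, and removes its noise along $n$ directions, still cannot make the neural tangent kernel singular. The trained network converts to a ReLU network of twice the width.
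\end{abstract}

\section{Introduction}
Gradient methods fit the training data of deep networks with remarkable reliability. They do so at moderate widths, and they succeed from pretrained or rescaled weights as well as from fresh random ones. A theory of \emph{trainability} should account for both facts.

Expressivity sets the target for the width. A few layers of $O(\sqrt n)$ neurons can fit $n$ examples~\cite{yun}, and at fixed depth no smaller order is possible. The first convergence theorems for deep ReLU networks needed widths that are high powers of $n$~\cite{allen,zou}. Noy, Xu, Aflalo, Zelnik-Manor and Jin~\cite{noy} proposed training a GReLU network, in which the activation patterns are frozen, and converting it to a ReLU network afterwards. They state a guarantee at width $\tilde O(n^2L)$ for depth $L$, and ask whether it is tight. For other architectures, specially designed initializations reach width $n$~\cite{nguyen21} and width $\tilde O(\sqrt n)$~\cite{bombari}.

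All these results share one mechanism. The neural tangent kernel (NTK) is well conditioned at the initial point, and training ends before the weights move far. They give no information about a run that starts elsewhere. The global theory of saddle escape~\cite{ge15} does not fill this gap, since deep networks have bad critical points at which the Hessian has no negative eigenvalue.

In this work we show that, once the gates are frozen, a good initialization is unnecessary even at nearly minimal width. An arbitrarily small amount of gradient noise, together with weight decay, restores the NTK during training. The difficulty is that small noise randomizes the weights only along directions that leave the predictions unchanged. In each layer up to $n$ directions remain locked, and the current weights, however degenerate, determine which ones. At width $m\approx\sqrt n$ this is enough to pin down all the activations of many examples. We show that the damage is confined to $O(\sqrt n)$ examples, which a single bias vector can fit.

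Our contributions are as follows.
\begin{itemize}
\item Noisy gradient descent trains GReLU networks of width $\tilde O(\sqrt n\,L^2)$ from every initial point, for every label vector (Theorem~\ref{thm:main}). The number of iterations is polynomial at each fixed depth. To our knowledge, this is the first such guarantee for a nonlinear network with more than two trained layers and $\tilde O(n)$ trained parameters.
\item We bound the smallest NTK eigenvalue from below under adversarially restricted randomness (Theorem~\ref{thm:ntk}). The bound does not depend on the size of the weights.
\item The trained network has an equivalent ReLU network of width $2m$ (Theorem~\ref{thm:relu}). The conversion in~\cite{noy} needs $m\ge n$.
\end{itemize}
Section~\ref{sec:prelim} gives the setup and Section~\ref{sec:main} the main theorem. Section~\ref{sec:prop} presents further properties, Section~\ref{sec:sketch} outlines the proof, and Section~\ref{sec:related} discusses related work. Full proofs are in the appendix.

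\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Network & Width, $\tilde O(\cdot)$ & Initial point & Inputs\\
\midrule
Allen-Zhu et al.~\cite{allen} & ReLU & $n^{24}L^{12}$ & random & separated\\
Zou and Gu~\cite{zou} & ReLU & $n^{8}L^{12}$ & random & separated\\
Noy et al.~\cite{noy} & GReLU & $n^2L$ & random & incoherent\\
Bombari et al.~\cite{bombari} & smooth & $\sqrt n$ (fixed $L$) & random, designed & i.i.d., $d=\tilde\Omega(\sqrt n)$\\
\midrule
\textbf{This work} & GReLU with bias & $\sqrt n\,L^2$ & \textbf{arbitrary} & smoothed, $d=\tilde\Omega(\sqrt n)$\\
\bottomrule
\end{tabular}
\caption{Convergence guarantees for deep networks, at constant separation or smoothing level. The earlier works use noiseless gradient descent and have smaller iteration bounds.}
\end{table}

\section{Preliminaries}\label{sec:prelim}
\textbf{Notations:} we write $[k]=\{1,\dots,k\}$, $[v]^+$ for the entrywise positive part, and $\circ$ for the entrywise product. The norm $\nm{\cdot}$ is the Euclidean norm, also for matrices and tuples of matrices, and $\nm{\cdot}_2$ is the operator norm. The $j$th largest singular value of $M$ is $\sigma_j(M)$, taken to be zero beyond the rank. A vector is $u$-sparse if it has at most $u$ nonzero entries. The letter $c$ denotes a large absolute constant whose value may change between occurrences.

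\subsection{Problem Setup}
We are given inputs $x_1,\dots,x_n\in\R^d$ and labels $y\in\R^n$, with $n\ge2$. The network has depth $L\ge2$ and width $m$. As in~\cite{noy}, its frozen weights are $C\in\R^{m\times d}$, $\Psi_1,\dots,\Psi_L\in\R^{m\times m}$ and $b\in\R^m$. Their entries are independent centered Gaussians of variances $2/d$, $2/m$ and $2$, respectively. They define the gates
\[
z^i_0=[Cx_i]^+,\qquad z^i_k=[\Psi_kz^i_{k-1}]^+,\qquad D^i_k=\diag(\mathbf 1\{z^i_k>0\}).
\]
The trained weights are $W=(W_1,\dots,W_L)$, where $W_k\in\R^{m\times m}$ for $k<L$ and $W_L\in\R^{m\times(m+1)}$. The predictions are
\[
h^i_0=z^i_0,\qquad h^i_k=D^i_kW_kh^i_{k-1}\quad(1\le k<L),\qquad
f_i(W)=b^\top D^i_LW_L\begin{pmatrix}h^i_{L-1}\\1\end{pmatrix}.
\]
The last column of $W_L$ is a bias. Deleting it gives the \emph{bias-free} network, which is the GReLU network of~\cite{noy} with scalar output.

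Let $\ell(W)=\frac12\nm{f(W)-y}^2$ and $\Lc(W)=\ell(W)+\frac\lambda2\nm W^2$. Noisy gradient descent with step size $\eta$, weight decay $\lambda$ and temperature $\tau$ updates all layers at once:
\begin{equation}\label{eq:gd}
W^{t+1}=W^t-\eta\nabla\Lc(W^t)+\sqrt{2\eta\tau}\,\xi^t,
\end{equation}
where the $\xi^t$ are independent standard Gaussians.

\section{Main Theory}\label{sec:main}
We make one assumption on the inputs and none on the labels.

\begin{assumption}[smoothed input]\label{as:input}
For some $\delta\in(0,1]$ we have $x_i=\bar x_i+\delta d^{-1/2}\xi_i$. Here the $\bar x_i$ are arbitrary fixed vectors of norm at most one, and the $\xi_i$ are standard Gaussian vectors, independent of each other and of the frozen weights.
\end{assumption}

Fix a failure probability $p\in(0,1/2)$. In terms of absolute constants $c_0,c_1,c_2$, set
\begin{gather*}
\Lambda=\log(nL/p),\qquad \nu=n+m+d+L+1/\delta+1/p,\\
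s=\sqrt{\tau/\lambda},\qquad \mu=\nu^{-c_1}\min\{1,s\nu^{-c_1}\}^L.
\end{gather*}

\begin{thm}\label{thm:main}
The constants $c_0,c_1,c_2$ can be chosen so that the following holds. Suppose Assumption~\ref{as:input} holds and
\begin{equation}\label{eq:size}
d\ge c_0\Lambda\sqrt n,\qquad m\ge c_0\Lambda\sqrt n\,(L^2+1/\delta).
\end{equation}
Then there is an event $\Ev$ of probability at least $1-p$, depending only on the inputs and the frozen weights, with the following property. Take any labels $y$, any initial point $W^0$, and any $\varepsilon,\tau,\lambda\in(0,1)$ such that
\begin{equation}\label{eq:small}
n\tau+\lambda^2\nm y^2/\mu^4\le p\varepsilon/10.
\end{equation}
Let $\Gamma\ge\nu+1/\tau+1/\lambda+\nm y+\nm{W^0}+\ell(W^0)$, and run~\eqref{eq:gd} with $\eta=\Gamma^{-c_2L}$ for $T=\lceil\Gamma^{12}/\eta\rceil$ iterations. On $\Ev$,
\begin{equation}\label{eq:concl}
\frac1T\sum_{t=1}^T\Pr\big(\ell(W^t)>\varepsilon\big)\le p,
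\end{equation}
where the probability is over the gradient noise. For the bias-free network, \eqref{eq:concl} holds with the threshold $\varepsilon+4\sqrt n\,\nm y_\infty^2$.
\end{thm}

The proof is in Appendix~\ref{app:thms}. The labels and the initial point may be chosen by an adversary who knows the data and the gates. Condition~\eqref{eq:small} is met by
\[
\tau=\frac{p\varepsilon}{20n},\qquad \lambda=\frac{\tau\nu^{-2c_1}}{1+\nm y}.
\]
With this choice $\Gamma$ is polynomial in the parameters of the problem, and so is the elapsed time $\eta T$, at every depth. The number of iterations is $\Gamma^{O(L)}$. For bounded labels, the bias-free network reaches mean squared error $O(n^{-1/2})$.

The width is nearly optimal. If $Lm(m+1)<n$, the image of $f$ is a semialgebraic set of dimension below $n$, and almost every label vector is at positive distance from it. Thus~\eqref{eq:size} is tight up to logarithmic factors whenever $L$ and $1/\delta$ are polylogarithmic.

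\begin{remark}
Condition~\eqref{eq:small} holds for all sufficiently small $\tau$ at any fixed ratio $\tau/\lambda$, and at fixed depth the cost is polynomial in $1/\tau$. There is no annealing and no initial phase of large noise. General guarantees for nonconvex Langevin dynamics are exponential in $1/\tau$~\cite{raginsky}.
\end{remark}

\begin{remark}
Some noise is necessary. Set all weights to zero except the bias, and fit the bias by least squares. This is a critical point of $\ell$, whose expected loss under random $\pm1$ labels is at least $(n-m)/2$. Near it the loss can decrease only at order $L$, so for $L\ge3$ it is not a strict saddle.
\end{remark}

\section{Properties}\label{sec:prop}
From now on we assume Assumption~\ref{as:input} and~\eqref{eq:size}.

\subsection{ReLU Network Equivalence}
Frozen gates can be viewed as a way of training an ordinary ReLU network, also when $m\ll n$.

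\begin{thm}\label{thm:relu}
On $\Ev$, for every $W$ there is a ReLU network of the same depth and of width at most $2m$ whose output on $x_i$ is $f_i(W)$ for all $i\in[n]$.
\end{thm}

\subsection{Neural Tangent Kernel under Restricted Randomness}
Call a random matrix \emph{$s$-diffuse} if it has the form $W^\circ+s\xi$, where $\xi$ is a standard Gaussian on a fixed linear subspace of codimension at most $n$, and $W^\circ$ is any random matrix independent of $\xi$. Let
\[
K_{ij}=\langle\nabla_{W_L}f_i,\nabla_{W_L}f_j\rangle
\]
be the tangent kernel of the last layer. It depends only on $W_1,\dots,W_{L-1}$, and the full NTK dominates it.

\begin{thm}\label{thm:ntk}
Fix inputs and frozen weights in $\Ev$. Suppose $W_1,\dots,W_{L-1}$ are drawn in this order, each being $s$-diffuse conditionally on the past. With probability at least $1-\nu^{-2}$ we have $K\succeq\mu^2I$. For the bias-free network, with the same probability, $a^\top Ka\ge\mu^2$ for every unit vector $a$ with at least $\lfloor\sqrt n\rfloor$ entries of magnitude at least $1/n$.
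\end{thm}

The means and the locked directions may be chosen adaptively, and the means may be arbitrarily large. The last point is essential, since the a priori bound on the weights during training deteriorates as $\lambda\to0$.

\subsection{Layer-wise Training in One Sweep}
Since the gates are frozen, $f$ is affine in each layer. Hence, with the other layers fixed, the density on $W_k$ proportional to $e^{-\Lc/\tau}$ is a Gaussian centered at a ridge regression solution. Let $\mathsf R_k$ be the Markov kernel that redraws $W_k$ from this Gaussian. A \emph{sweep} applies $\mathsf R_1,\dots,\mathsf R_L$ in order.

\begin{cor}\label{cor:sweep}
On $\Ev$ and under~\eqref{eq:small}, one sweep from any point ends with $\ell\le\varepsilon/2$ with probability at least $1-p/2$. For the bias-free network the bound is $\varepsilon/2+4\sqrt n\,\nm y_\infty^2$.
\end{cor}

A sweep consists of $L$ Gaussian draws, so it takes polynomially many arithmetic operations at every depth.

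\section{Main Theory Proof Sketch}\label{sec:sketch}
We first reduce gradient descent to a sweep, and then analyze the sweep. The continuous-time version of~\eqref{eq:gd} is
\begin{equation}\label{eq:sde}
dW(t)=-\nabla\Lc(W(t))\,dt+\sqrt{2\tau}\,d\mathsf B(t),
\end{equation}
where $\mathsf B$ is a Brownian motion. As $\Lc$ is smooth and $e^{-\Lc/\tau}$ is integrable, this diffusion is non-explosive and reversible for the probability measure $\gamma\propto e^{-\Lc/\tau}$. We do not need it to mix. We only need that, at most times, a sweep would barely change its law.

\begin{lemma}\label{lem:local}
Let $q_t$ be the law of $W(t)$, where $q_0$ has a bounded density with respect to $\gamma$. Then
\[
\int_0^\infty\TV\big(q_t,\;q_t\mathsf R_1\cdots\mathsf R_L\big)^2\,dt\le\frac{L}{4\lambda}\KL(q_0\|\gamma).
\]
\end{lemma}

So whatever a sweep achieves from every starting point, the diffusion achieves most of the time. The next lemma transfers this to discrete time. The event $\Ev$ is defined in Lemma~\ref{lem:frozen} below.

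\begin{lemma}\label{lem:discrete}
Fix inputs and frozen weights in $\Ev$, and parameters as in Theorem~\ref{thm:main}. Let $e\ge0$, and suppose that one sweep from any point ends with $\ell\le e+\varepsilon/2$ with probability at least $1-p/2$. Then $\frac1T\sum_{t=1}^T\Pr(\ell(W^t)>e+\varepsilon)\le p$.
\end{lemma}

We turn to the sweep. Let $P\in\R^{n\times m}$ have rows $(D^i_Lb)^\top$, let $H_k\in\R^{n\times m}$ have rows $(h^i_k)^\top$, and set
\[
M_k(a)=H_k^\top\diag(a)P,\qquad a\in\R^n.
\]
Differentiating $f$ with respect to $W_L$ gives
\begin{equation}\label{eq:kernel}
a^\top Ka=\nm{M_{L-1}(a)}^2+\nm{P^\top a}^2,
\end{equation}
where the second term comes from the bias. A lower bound on $\nm{M_k(a)}$ alone does not pass to the next layer, because the locked directions can annihilate a matrix of low rank. We therefore track the \emph{number} of large singular values. Define
\[
\kappa=\lfloor8\log n\rfloor+1,\qquad \Delta_\omega=\kappa\lfloor48n/\omega\rfloor,\qquad u=1+\Delta_d+L\Delta_m,
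\]
\[
\A=\{a\in\R^n:\ |a_i|\ge1\text{ for at least $u$ indices }i\}.
\]
By~\eqref{eq:size}, $u\le1+\sqrt n/4\le\sqrt n\le\min\{m,d\}/16$. The key lemma says that a layer of $\omega$ neurons costs at most $\Delta_\omega$ singular values, simultaneously for all $a\in\A$.

\begin{lemma}\label{lem:layer}
Let $\omega,d'\le\nu$. Fix any $H\in\R^{n\times d'}$ and $P\in\R^{n\times m}$, and put $M(a)=H^\top\diag(a)P$. Fix $g_1,\dots,g_\omega\in\{0,1\}^n$ such that each coordinate equals one in at least $\omega/4$ of them. Let $W\in\R^{\omega\times d'}$ be $s$-diffuse, for any $s>0$, with rows $w_j^\top$. Let $M'(a)$ be the matrix with rows $w_j^\top M(a\circ g_j)$, $j\in[\omega]$.

Let $0\le r\le\omega/16$ be an integer, and suppose $\sigma_{r+\Delta_\omega+1}(M(a))\ge\beta>0$ for all $a\in\A$. Then, with probability at least $1-\nu^{-3}$,
\[
\sigma_{r+1}(M'(a))\ge\beta s\nu^{-c}\qquad\text{for all }a\in\A.
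\]
\end{lemma}

No bound on $H$, $W$ or $a$ is assumed, so an ordinary net over $a$ is unavailable. We replace each $a$ by a bounded linear test that depends rationally on it, and cover the tests by counting sign patterns. The last lemma starts the induction and handles sparse vectors.

\begin{lemma}\label{lem:frozen}
Let $\Ev$ be the event that the following four statements hold. Then $\Pr(\Ev)\ge1-p$.
\begin{enumerate}
\item[(E1)] Each $D^i_k$, $0\le k<L$, has at least $m/4$ ones, and no entry of any $\Psi_kz^i_{k-1}$, $k\in[L]$, is zero.
\item[(E2)] $\nm b\le\nu^2$, and all $\nm{x_i}$ and $\nm{z^i_k}$, $0\le k<L$, lie in $[\nu^{-2},\nu^2]$.
\item[(E3)] $\nm{P^\top a}\ge\nu^{-4}\nm a$ for all $u$-sparse $a$.
\item[(E4)] $\sigma_{(L-1)\Delta_m+1}(M_0(a))\ge\nu^{-c}$ for all $a\in\A$.
\end{enumerate}
\end{lemma}

Starting from (E4), we apply Lemma~\ref{lem:layer} $L-1$ times and are left with one large singular value. This bounds the first term of~\eqref{eq:kernel} unless $a$ is nearly sparse, in which case (E3) bounds the second.

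\section{Related Work}\label{sec:related}
\textbf{Networks with frozen gates} appear as semi-random features in~\cite{kawaguchi}, as GaLU networks in~\cite{fiat} and as deep gated networks in~\cite{lakshmi}. Fiat et al.~\cite{fiat} reach nearly minimal size with one gated layer, where training reduces to a convex problem. We use the architecture of~\cite{noy} but none of its estimates.

\textbf{Optimization landscapes} are known to have no bad valleys, for suitable activations, when one layer has at least $n$ neurons~\cite{venturi,nguyen19}. At width $\sqrt n$, Soudry and Carmon~\cite{soudry} rule out bad differentiable local minima under dropout-like noise, after all but the last two layers are perturbed and then frozen. Nguyen et al.~\cite{nguyenconn} connect solutions whose hidden features are generic. Karhadkar et al.~\cite{karhadkar} treat most activation regions, using a layer of width $n$ in the deep case. Such statements do not bound the training time, and a benign landscape can coexist with hardness~\cite{furman}.

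\textbf{Noisy gradient methods} escape strict saddles in polynomial time~\cite{ge15}. The closest earlier guarantee is that of Ge, Wang and Zhao~\cite{ge19}, who use this to memorize smoothed data with $O(n)$ trained parameters. Their networks have one trained layer with quadratic activation, and their analysis rests on a strict saddle property that fails at greater depth.

\textbf{Proof techniques} are drawn from several sources. Entropy dissipation is used to study a process that has not mixed in~\cite{bala,liu}, and Lemma~\ref{lem:local} follows the local stationarity principle of Liu et al.~\cite{liu}. The Girsanov discretization is as in~\cite{dalalyan,raginsky}. The split into nearly sparse and spread vectors is as in~\cite{rudelson}. Theorem~\ref{thm:ntk} is related to the smoothed analysis of Khatri--Rao products~\cite{bhaskara}, where the noise acts in all directions. Propagating separation through random ReLU layers is an idea of~\cite{allen,allenrnn}. The main new ingredient is Lemma~\ref{lem:layer}.

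\section{Conclusions and Future Work}
With frozen gates and a little noise, deep networks of fixed depth are trainable in polynomial time from every starting point, at essentially the width needed to express the labels. We have not optimized the polynomial, which is far from the logarithmic bound stated in~\cite{noy} for a random start. Our proof does not cover inputs of dimension below $\sqrt n$, exact interpolation without the bias, or an iteration count polynomial in the depth. It is also open whether noiseless gradient descent converges from almost every initial point at this width.

\newpage
\appendix
\begin{center}\huge Appendix\end{center}
\noindent The constant $c_0$ is chosen last. Since $\Gamma\ge\nu\ge m\ge c_0$, we may assume that $\nu$ and $\Gamma$ exceed any other absolute constant, including $c_2$. In particular $\nu^{-2}\le p/100$.

\section{Proofs for Section~\ref{sec:sketch}}

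\subsection{Proof of Lemma~\ref{lem:local}}
\begin{proof}
Let $\rho_t=dq_t/d\gamma$ and $I_k(t)=\int\nm{\nabla_{W_k}\rho_t}^2/\rho_t\,d\gamma$. We use two standard facts~\cite[Chapter~5]{bgl}. The first is entropy dissipation:
\begin{equation}\label{eq:dissip}
\tau\int_0^\infty\sum_{k=1}^LI_k(t)\,dt\le\KL(q_0\|\gamma).
\end{equation}
The second is the logarithmic Sobolev inequality: if $\gamma'$ is Gaussian with covariance at most $s^2I$, then $\mathrm{Ent}_{\gamma'}(\rho)\le\frac{s^2}2\int\nm{\nabla\rho}^2/\rho\,d\gamma'$.

As a function of $W_k$ alone, $\Lc/\tau$ is a quadratic with Hessian at least $s^{-2}I$. So the second fact applies to the conditional law of $W_k$ under $\gamma$. The density of $q_t\mathsf R_k$ is the conditional expectation of $\rho_t$ given the other layers. Averaging over these layers gives $\KL(q_t\|q_t\mathsf R_k)\le s^2I_k(t)/2$. By Pinsker's inequality, $\TV(q_t,q_t\mathsf R_k)\le\frac s2\sqrt{I_k(t)}$.

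Markov kernels contract total variation, so $q_t\mathsf R_k\cdots\mathsf R_L$ and $q_t\mathsf R_{k+1}\cdots\mathsf R_L$ are at most this far apart. Summing over $k$ and using Cauchy--Schwarz,
\[
\TV(q_t,q_t\mathsf R_1\cdots\mathsf R_L)^2\le\frac{s^2L}4\sum_{k=1}^LI_k(t).
\]
Now integrate, and use~\eqref{eq:dissip} and $s^2=\tau/\lambda$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:discrete}}
\begin{proof}
Let $N\le\Gamma^3$ be the number of trained parameters. Put $R=\Gamma^5$ and $t_*=\eta T\in[\Gamma^{12},2\Gamma^{12}]$. Note that $s^2$, $1/p$ and $1/\varepsilon$ are at most $\Gamma$. By (E2), the gradients and Hessians of $\ell$ and $\Lc$ on the ball $\nm W\le2R$ have norm at most $G=\Gamma^{cL}$, where we take $G\ge N$. Below, ``for $c_2$ large'' refers to an inequality of the form $\eta\le\Gamma^{-cL}$ with $c$ independent of $c_2$.

\emph{Step 1: the initial law.} The iterate $W^1$ is Gaussian with covariance $2\eta\tau I$, and $\E\nm{W^1-W^0}^2\le\eta^2G^2+2\eta N$. For $c_2$ large, $\nm{W^1-W^0}\le1/G$ with probability at least $1-p/10$. Let $q_0$ be the law of $W^1$ conditioned on this event. On its support $\Lc\le\Lc(W^0)+1\le\Gamma^2$, and its Lebesgue density is at most $2(4\pi\eta\tau)^{-N/2}$. Since $\log(1/\eta)\le\Gamma^3$,
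\begin{equation}\label{eq:warm}
q_0(dW)\le e^{\Gamma^7}e^{-\Lc(W)/\tau}\,dW.
\end{equation}
Also $\int e^{-\Lc/\tau}\le(2\pi s^2)^{N/2}\le e^{\Gamma^7}$. Hence $dq_0/d\gamma\le e^{2\Gamma^7}$ and $\KL(q_0\|\gamma)\le2\Gamma^7$.

\emph{Step 2: the diffusion has small loss.} Start~\eqref{eq:sde} from $q_0$. The integral in Lemma~\ref{lem:local} is at most $\Gamma^9$. By Cauchy--Schwarz, the average of the total variation distance over $[0,t_*]$ is at most $\Gamma^{-3/2}\le p/10$. The hypothesis on sweeps therefore gives
\[
\frac1{t_*}\int_0^{t_*}\Pr\big(\ell(W(t))>e+\varepsilon/2\big)\,dt\le\frac p2+\frac p{10}.
\]

\emph{Step 3: the diffusion stays bounded.} Let $\varphi$ be a smooth radial function with values in $[0,1]$, equal to $0$ for $\nm W\le R$ and to $1$ for $\nm W\ge2R$, whose gradient and Hessian have operator norm at most $c$. The function $\tau\Delta\varphi-\langle\nabla\Lc,\nabla\varphi\rangle$ vanishes for $\nm W\le R$ and is bounded by $cG$. By It\^o's formula and optional stopping, the \emph{stationary} diffusion reaches $\{\nm W\ge2R\}$ by time $t_*$ with probability at most $(1+cGt_*)\,\gamma(\nm W\ge R)$. By~\eqref{eq:warm}, the same probability for the initial law $q_0$ is at most
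\[
e^{\Gamma^7}(1+cGt_*)\int_{\nm W\ge R}e^{-\nm W^2/(2s^2)}dW
\le e^{\Gamma^7}(1+cGt_*)(4\pi s^2)^{N/2}e^{-R^2/(4s^2)}\le\frac p{10},
\]
because $R^2/s^2\ge\Gamma^9$.

\emph{Step 4: discretization.} Let $F(W)$ be $-\nabla\Lc$ evaluated at the projection of $W$ onto the ball of radius $2R$. It is bounded by $G$ and is $G$-Lipschitz. Put $\underline t=\eta\lfloor t/\eta\rfloor$, and define $Y$ by $Y(0)\sim q_0$ and $dY(t)=F(Y(\underline t))dt+\sqrt{2\tau}\,d\mathsf B(t)$. Then
\begin{equation}\label{eq:incr}
\E\nm{Y(t)-Y(\underline t)}^2\le\eta^2G^2+2\eta N.
\end{equation}
By Girsanov's theorem, the relative entropy of the law of $Y$ on $[0,t_*]$ with respect to the diffusion with drift $F$ and the same initial law is
\[
\frac1{4\tau}\int_0^{t_*}\E\nm{F(Y(t))-F(Y(\underline t))}^2dt\le\frac{t_*G^2(\eta^2G^2+2\eta N)}{4\tau}.
\]
For $c_2$ large, the two path laws are thus within $p/10$ in total variation. Until it leaves the ball, the diffusion with drift $F$ is~\eqref{eq:sde}. Likewise, until $Y$ leaves the ball, $Y(0),Y(\eta),\dots$ are the iterates $W^1,W^2,\dots$ conditioned as in Step~1.

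Take $t$ uniform in $[0,t_*)$, so that $1+\lfloor t/\eta\rfloor$ is uniform in $[T]$. By Steps~2 and~3, with probability at least $1-p/2-3p/10$ the path $Y$ stays in the ball and $\ell(Y(t))\le e+\varepsilon/2$. By~\eqref{eq:incr}, for $c_2$ large, $G\nm{Y(t)-Y(\underline t)}\le\varepsilon/2$ except with probability $p/10$. On these events $\ell(Y(\underline t))\le e+\varepsilon$. Removing the conditioning of Step~1 costs another $p/10$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:layer}}
We use the following bound~\cite{warren,pollack}: a family of $J\ge n$ real polynomials of degree at most $D\ge1$ in $n$ variables realizes at most $(cDJ/n)^n$ sign patterns in $\{-,0,+\}^J$.

\begin{proof}
By rescaling $H$ and $W$ we may assume $\beta=2\kappa$ and $s=1$. Since $M(a)$ has rank at most $n$, the hypothesis gives $r<n$. Let $\alpha\in(0,1)$ be a parameter, chosen at the end.

\emph{Step 1: a deterministic count.} Let $a\in\A$, let $S\subseteq[\omega]$ have size at most $r$, and let $Z$ be an orthogonal projection in $\R^m$ whose kernel has dimension at most $r$. For $j\notin S$, let $e_j$ be the number of singular values of $M(a\circ g_j)Z$ that exceed one. We claim that
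\begin{equation}\label{eq:count}
\sum_{j\notin S}e_j\ge3n.
\end{equation}
Suppose not. Call $j\notin S$ \emph{light} if $e_j\le\lfloor48n/\omega\rfloor$. Fewer than $\omega/16$ indices outside $S$ are not light, and $|S|\le\omega/16$. So each coordinate $i$ is covered, meaning $(g_j)_i=1$, by at least $\omega/8$ light indices $j$. By averaging, for any set of coordinates some light index covers at least an eighth of it. As $n(7/8)^\kappa<1$, a greedy choice gives a set $U$ of at most $\kappa$ light indices that covers $[n]$.

All entries of $\bar g=\sum_{j\in U}g_j$ are at least one, so $a\circ\bar g\in\A$. On the other hand,
\[
M(a\circ\bar g)=M(a\circ\bar g)(I-Z)+\sum_{j\in U}M(a\circ g_j)Z
\]
is the sum of a matrix of rank at most $r+\Delta_\omega$ and a matrix of operator norm at most $\kappa$. This contradicts $\sigma_{r+\Delta_\omega+1}(M(a\circ\bar g))\ge2\kappa$ and proves~\eqref{eq:count}.

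\emph{Step 2: reduction to a fixed set of rows.} For $|S|\le r$, call $a\in\A$ \emph{admissible} if the rows of $M'(a)$ indexed by $S$ are linearly independent. In this case let $Z(a)$ project onto their orthogonal complement, and define a linear map on $\R^{\omega\times d'}$ by
\[
\mathcal T_aV=\big(v_j^\top M(a\circ g_j)Z(a)\big)_{j\notin S},
\]
where $v_j^\top$ are the rows of $V$. Let $\mathcal F_S$ be the event that $\nm{\mathcal T_aW}\le\alpha$ for some admissible $a$.

Suppose $\sigma_{r+1}(M'(a))<\alpha\nu^{-2}$ for some $a\in\A$. Write $M'(a)=A_1+A_2$, where $A_1$ has rank at most $r$ and $\nm{A_2}_2<\alpha\nu^{-2}$. Among the rows of $A_1$, choose a basis of its row space that spans the largest volume. By Cramer's rule, every row of $A_1$ is a combination of these rows with coefficients in $[-1,1]$. So every row of $M'(a)$ is within $(r+1)\alpha\nu^{-2}$ of the span of the corresponding rows of $M'(a)$. Let $S$ index a basis among the latter rows. Then $a$ is admissible and $\nm{\mathcal T_aW}\le\sqrt\omega(r+1)\alpha\nu^{-2}\le\alpha$. It thus suffices to bound $\sum_S\Pr(\mathcal F_S)$.

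Fix $S$. Let $\mathcal V$ consist of the matrices in the noise subspace of $W$ whose rows in $S$ vanish. It has codimension at most $n$ in the space of all matrices whose rows in $S$ vanish. Absorb the noise orthogonal to $\mathcal V$ into $W^\circ$, and condition on $W^\circ$. Then $W=W^\circ+\xi$ with $\xi$ standard Gaussian on $\mathcal V$. The rows of $W$ in $S$ are now fixed, hence so are the set of admissible vectors and the maps $\mathcal T_a$.

\emph{Step 3: one test.} For admissible $a$, put
\[
B_a=I-(I+\mathcal T_a^\top\mathcal T_a)^{-1}.
\]
Then $0\preceq B_a\preceq I$, and $\nm{B_aV}\le\nm{\mathcal T_aV}$ for all $V$ because $x^2/(1+x^2)\le x$ for $x\ge0$. The map $\mathcal T_a$ acts row by row. So by~\eqref{eq:count}, the eigenvectors of $B_a$ with eigenvalue at least $1/2$ span a space of dimension at least $3n$, consisting of matrices whose rows in $S$ vanish. This space contains a $2n$-dimensional subspace $\mathcal U$ of $\mathcal V$. The projection of $W$ onto $\mathcal U$ is Gaussian with identity covariance, and its norm is at most $2\nm{B_aW}$. Therefore
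\begin{equation}\label{eq:ball}
\Pr\big(\nm{B_aW}\le3\alpha\big)\le\big(12\alpha/\sqrt{2\pi}\big)^{2n}\le(5\alpha)^{2n}.
\end{equation}

\emph{Step 4: all tests.} Consider $\Phi(a)=(B_a,B_aW^\circ)$, which has at most $2\nu^4$ coordinates. The matrices $M(a\circ g_j)$ and the rows of $M'(a)$ in $S$ are linear in $a$. Apply Cramer's rule first to $Z(a)$ and then to the inverse in $B_a$, whose order is at most $\nu^2$. This shows that the coordinates of $\Phi$ are ratios of polynomials in $a$ of degree at most $c\nu^3$, with a common denominator that is positive at admissible $a$.

Compare each coordinate with each multiple of $h=\alpha\nu^{-4}$ in $[-3\nu^2,3\nu^2]$. The outcomes are the signs of at most $\nu^c/\alpha$ polynomials of degree at most $c\nu^3$. So there are at most $(\nu^c/\alpha)^n$ patterns, whatever the coefficients are. Choose one representative for each pattern among the admissible $a$ with $\nm{B_aW^\circ}\le2\nu^2$.

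As $\dim\mathcal V\le\nu^2$, we have $\nm\xi\le\nu^2$ except with probability $e^{-\nu^4/8}$. Suppose this holds and $a$ witnesses $\mathcal F_S$. Then $\nm{B_aW}\le\alpha$, and so $\nm{B_aW^\circ}\le2\nu^2$. If $a'$ is the representative with the same pattern, the coordinates of $\Phi(a)$ and $\Phi(a')$ differ by at most $h$. Hence
\[
\nm{B_{a'}W}\le\alpha+\nm{(B_{a'}-B_a)W^\circ}+\nm{B_{a'}-B_a}_2\nm\xi\le\alpha+\nu h+\nu^4h\le3\alpha.
\]
There are at most $(2\nu)^n$ sets $S$. By~\eqref{eq:ball},
\[
\sum_S\Pr(\mathcal F_S)\le(2\nu)^n\Big[(\nu^c/\alpha)^n(5\alpha)^{2n}+e^{-\nu^4/8}\Big].
\]
This is at most $\nu^{-3}$ when $1/\alpha$ is a sufficiently large constant power of $\nu$. Undoing the rescaling, the lower bound on $\sigma_{r+1}(M'(a))$ is $\beta s\,\alpha\nu^{-2}/(2\kappa)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:frozen}}
\begin{proof}
By Lemma~\ref{lem:gates} in Appendix~\ref{app:aux}, (E1)--(E3) hold with probability at least $1-p/4$. For (E4) we treat the inputs and $C$ as two diffuse layers. The gates depend on both, so we first split off a small part of their randomness that does not affect the gates. For $\zeta\in(0,1)$ write
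\[
\xi_i=\sqrt{1-\zeta^2}\,\xi_i'+\zeta\xi_i'',\qquad C=\sqrt{1-\zeta^2}\,C'+\zeta C'',
\]
using independent copies. The \emph{primed network} has inputs $x_i'=\bar x_i+\delta d^{-1/2}\xi_i'$, first layer $C'$, and the same $\Psi_k$ and $b$. It has the same law as the original, so it also satisfies (E1)--(E3) with probability at least $1-p/4$.

\emph{The gates agree.} Fix an example and drop its index. We have $\E\nm{x-x'}^2\le2\zeta^2$ and $\E\nm{z_0-z_0'}^2\le\E\nm{Cx-C'x'}^2\le\nu^c\zeta^2$. For real $v,v'$,
\[
([v]^+-[v']^+)^2+([-v]^+-[-v']^+)^2\le(v-v')^2.
\]
Since $\Psi_k$ and $-\Psi_k$ have the same law, this gives $\E\nm{z_k-z_k'}^2\le\E\nm{z_{k-1}-z_{k-1}'}^2$ for every $k$.

An independent Gaussian row assigns different gates to vectors $v\ne0$ and $v'$ with probability at most $\nm{v-v'}/\nm v$. Corresponding rows of $C$ and $C'$ assign different gates to a fixed vector with probability at most $\zeta$. Sum over examples and neurons. The probability that (E2) holds and some gate differs between the two networks is at most $\nu^c\zeta$. We take $1/\zeta$ to be a constant power of $\nu$ that makes this at most $p/4$.

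\emph{Two diffuse layers.} Condition on the primed network, and assume it satisfies (E1)--(E3). Let $P'$ be its matrix $P$. By (E3), any $u$ rows of $P'$ form a matrix with $\sigma_u\ge\nu^{-4}$. Thus $\sigma_u(\diag(a)P')\ge\nu^{-4}$ for all $a\in\A$.

Let $X\in\R^{n\times d}$ have rows $x_i^\top$. Conditionally, $X^\top$ is $\zeta\delta d^{-1/2}$-diffuse. Apply Lemma~\ref{lem:layer} with $H=I_n$, $W=X^\top$, $\omega=d$, all gates equal to one, and $r=L\Delta_m$. It gives
\[
\sigma_{L\Delta_m+1}\big(X^\top\diag(a)P'\big)\ge\nu^{-c}\qquad\text{for all }a\in\A.
\]
Conditionally also on $X$, the matrix $C$ is $\zeta\sqrt{2/d}$-diffuse. Apply the lemma again with $H=X$, $W=C$, $\omega=m$, the primed gates of layer $0$, and $r=(L-1)\Delta_m$. When the gates of the two networks agree, the resulting matrix is $M_0(a)$, which proves (E4). The total failure probability is at most $3p/4+2\nu^{-3}\le p$.
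\end{proof}

\section{Main Theorems with Proofs}\label{app:thms}

\begin{proof}[Proof of Theorem~\ref{thm:ntk}]
Let $g_{k,j}\in\{0,1\}^n$ list the $j$th diagonal entries of $D^1_k,\dots,D^n_k$, and let $w_{k,j}^\top$ be the $j$th row of $W_k$. The $j$th row of $M_k(a)$ is $w_{k,j}^\top M_{k-1}(a\circ g_{k,j})$. Start from (E4), and apply Lemma~\ref{lem:layer} for $k=1,\dots,L-1$, conditionally on the past, with $r=(L-1-k)\Delta_m$. The condition on the gates is (E1). With probability at least $1-L\nu^{-3}\ge1-\nu^{-2}$,
\[
\sigma_1(M_{L-1}(a))\ge\mu_1:=\nu^{-c}\min\{1,s\nu^{-c}\}^L\qquad\text{for all }a\in\A.
\]

Let $a$ be a unit vector, and let $\alpha$ be the $u$th largest magnitude of its entries. If $\alpha\ge\nu^{-9}$, then $a/\alpha\in\A$ and $\nm{M_{L-1}(a)}\ge\nu^{-9}\mu_1$. This is at least $\mu$ for $c_1$ large. Since $u\le\lfloor\sqrt n\rfloor$, the bias-free statement follows.

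If $\alpha<\nu^{-9}$, then $a$ is within $\nu^{-8}$ of a $u$-sparse vector. By (E2), $\nm P\le\nu^3$. So (E3) gives
\[
\nm{P^\top a}\ge\nu^{-4}(1-\nu^{-8})-\nu^{-5}\ge\nu^{-5}\ge\mu.
\]
In both cases~\eqref{eq:kernel} yields $a^\top Ka\ge\mu^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sweep}]
With the other layers fixed, $\ell$ depends on $W_k$ only through $n$ linear forms. Under $\mathsf R_k$, the component of $W_k$ in their common kernel is therefore Gaussian with covariance $s^2I$, and is independent of the orthogonal component. So each new layer is $s$-diffuse given the past, and Theorem~\ref{thm:ntk} applies. Assume its conclusion.

Let $\Pi$ project onto the span of the eigenvectors of $K$ with eigenvalue below $\mu^2$. With the bias, $\Pi=0$. Without it, a unit vector $a$ in the range of $\Pi$ has fewer than $\sqrt n$ entries of magnitude at least $1/n$. Then $|\langle a,y\rangle|\le(n^{1/4}+1)\nm y_\infty$, and so $\nm{\Pi y}^2\le4\sqrt n\,\nm y_\infty^2$.

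The predictions are linear in $W_L$. After $\mathsf R_L$, the residual $v=f-y$ is thus Gaussian with mean $\bar v=-\lambda(K+\lambda I)^{-1}y$ and covariance $\tau K(K+\lambda I)^{-1}\preceq\tau I$. Hence
\[
\ell\le\nm{\bar v}^2+\nm{v-\bar v}^2\le\nm{\Pi y}^2+\Big(\lambda^2\nm y^2/\mu^4+\nm{v-\bar v}^2\Big).
\]
By~\eqref{eq:small}, the bracket has mean at most $p\varepsilon/10$, so it exceeds $\varepsilon/2$ with probability at most $p/5$. The total failure probability is at most $\nu^{-2}+p/5\le p/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The event $\Ev$ of Lemma~\ref{lem:frozen} does not involve $y$, $W^0$ or the training parameters. On it, Corollary~\ref{cor:sweep} verifies the hypothesis of Lemma~\ref{lem:discrete} with $e=0$, or with $e=4\sqrt n\,\nm y_\infty^2$ for the bias-free network.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Let $v^i_k$ be the pre-activation of trained layer $k$, including the bias when $k=L$. By (E1), there is $A>0$ such that $A|\Psi_kz^i_{k-1}|>|v^i_k|$ entrywise for all $i$ and $k$. Then
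\[
D^i_kv^i_k=[v^i_k+A\Psi_kz^i_{k-1}]^+-A[\Psi_kz^i_{k-1}]^+.
\]
Keep the first layer $[Cx]^+$, and let layer $k$ consist of the $2m$ ReLU units on the right. The vectors $z^i_k$ and $D^i_kv^i_k$ are fixed linear functions of these units. So the pre-activations of the next layer, and finally the output, are affine functions of them.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}\label{lem:gates}
Statements (E1)--(E3) hold with probability at least $1-p/4$.
\end{lemma}

\begin{proof}
Call $n$ nonzero vectors \emph{$\theta$-separated} if each of them, after normalization, is at distance at least $\theta$ from the span of any $u-1$ others. This amounts to at most $n^u$ conditions. Let $\alpha=1/(c_*L)$ for a large absolute constant $c_*$, and let $\theta_0=\min\{\delta/6,\alpha\}$. Since $u\le\sqrt n$, condition~\eqref{eq:size} with $c_0$ large makes each of
\begin{equation}\label{eq:expo}
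d,\qquad \alpha^2m,\qquad \theta_0m
\end{equation}
exceed any prescribed constant multiple of $u\Lambda$.

\emph{The inputs.} Given the other inputs, the distance from $x_i$ to the span of $u-1$ of them stochastically dominates $\delta d^{-1/2}\chi_{d-u}$. So, except with probability $2n^ue^{-d/c}$, all these distances are at least $\delta/2$ and all $\nm{x_i}\le3$. The inputs are then $\theta_0$-separated.

\emph{One layer.} Suppose the vectors entering a layer are $\theta$-separated, with $\theta\le\theta_0$. Rescale the layer to a standard Gaussian matrix $\Psi$. Let $z$ be one of the vectors, normalized, and let $V$ be the span of $u-1$ others. The component of $z$ orthogonal to $V$ has norm at least $\theta$. On an enlarged probability space we can therefore write
\begin{equation}\label{eq:split}
\Psi z=A+\theta\xi,
\end{equation}
where $A\sim\mathcal N(0,(1-\theta^2)I)$, and $\xi$ is standard Gaussian and independent of $(A,\Psi|_V)$.

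Condition on $(A,\Psi|_V)$. This fixes the span $V'$ of the outputs of the other $u-1$ vectors. The output $Y=[A+\theta\xi]^+$ has independent coordinates with variances at most $\theta^2$. Put $\phi_j=\Pr(A_j+\theta\xi_j>0\mid A)$. Gaussian integration by parts gives $\mathrm{Cov}(Y_j,\xi_j)=\theta\phi_j$, so $\mathrm{Var}(Y_j)\ge\theta^2\phi_j^2$. It follows that
\[
\E_\xi\dist(Y,V')^2\ge\theta^2\Big(\sum_j\phi_j^2-u\Big).
\]
The $\phi_j^2$ are independent and lie in $[0,1]$. Their mean is the probability that two standard Gaussians of correlation $1-\theta^2$ are both positive, namely
\[
\frac12-\frac{\arccos(1-\theta^2)}{2\pi}\ge\frac12-\frac\theta4.
\]
By Hoeffding's inequality, $\sum_j\phi_j^2\ge m(1/2-2\alpha)$ except with probability $e^{-\alpha^2m/c}$. The function $\xi\mapsto\dist(Y,V')$ is $\theta$-Lipschitz, so its variance is at most $\theta^2$. We apply Gaussian concentration to it, and Bernstein's inequality to $\nm Y^2$. Except with total probability $4e^{-\alpha^2m/c}$,
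\[
\dist(Y,V')\ge\theta\Big(\sqrt{m(1/2-2\alpha)-u}-1-\alpha\sqrt m\Big),\qquad
\big|\nm Y^2-m/2\big|\le\alpha m.
\]
Since $u\le\alpha m$ and $1\le\alpha\sqrt m$, we get $\dist(Y,V')/\nm Y\ge\theta(1-c\alpha)$. For $c_*$ large this is at least $\theta(1-\frac1{2L})$.

Apply this to the $L$ layers $C,\Psi_1,\dots,\Psi_{L-1}$. Except with probability $4Ln^ue^{-\alpha^2m/c}$, the vectors $z^i_{L-1}$ are $(\theta_0/2)$-separated, and $\nm{z^i_k}$ is within a factor two of $\sqrt{m/d}\,\nm{x_i}$ for all $k<L$. Except with probability $2\nu^{-2}$ we also have $\nm b\le\nu^2$ and $\min_j|b_j|\ge\nu^{-3}$. This gives (E2).

A nonzero vector activates a $\mathrm{Binomial}(m,1/2)$ number of neurons in the next layer, and almost surely produces no zero pre-activation. This gives (E1), except with probability $nLe^{-m/8}$.

\emph{The last gates.} Let $g\in\{0,1\}^n$ be the gate vector of one neuron of layer $L$. Fix a $u$-sparse unit vector $a$ and an index $i$ with $|a_i|\ge u^{-1/2}$. Use~\eqref{eq:split} for this one neuron, with $\theta=\theta_0/2$, $z$ the normalization of $z^i_{L-1}$, and $V$ containing the features of the other examples in the support of $a$. With probability at least $\theta/c$ we have $|A|\le\theta$. In that case both values of $g_i$ have conditional probability at least $0.15$, while the other gates on the support of $a$ are fixed. At least one of the two values gives $|\langle a,g\rangle|\ge1/(2\sqrt u)$. The $m$ neurons are independent, so one of them satisfies this inequality except with probability $e^{-\theta_0m/c}$.

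For each support of size $u$, take a $1/(4u)$-net of its unit sphere. These nets have at most $(12nu)^u$ points in total, and passing to the nearest net point changes $\langle a,g\rangle$ by at most $1/(4\sqrt u)$. Except with probability $(12nu)^ue^{-\theta_0m/c}$, every $u$-sparse unit vector thus satisfies
\[
\nm{P^\top a}\ge\frac{\min_j|b_j|}{4\sqrt u}\ge\nu^{-4},
\]
which is (E3). By~\eqref{eq:expo}, the failure probabilities add up to at most $p/4$.
\end{proof}

\end{document}
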